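\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\gX}{\mathbf{X}}
\newcommand{\gx}{\mathbf{x}}
\newcommand{\PX}{P_{\gX}}
\newcommand{\EX}{E_{\gX}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Oracle inequality for RKHS metamodels]{A short proof of the oracle
inequality for RKHS metamodels in sensitivity analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huet and Taupin estimate the Hoeffding-Sobol decomposition of a regression
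function by doubly penalized least squares in a reproducing kernel Hilbert
space, and state an oracle inequality for the empirical risk. We give a short,
self-contained proof of this inequality, with leading constant one. The proof
bounds a single expectation by means of a Gaussian quadratic form, and then
applies Markov's inequality. It uses no concentration inequality for suprema,
no peeling and no covering numbers. The constants are free of the number of
inputs whenever the fourth moment bound used in the original proof is valid.
That bound can fail, and an example shows that some dependence on the dimension
is then unavoidable. In all cases, a factor equal to the number of active
groups is enough.
\end{abstract}
\maketitle

\section{Introduction}

Let $(Y_i,\gX_i)$, $i=1,\ldots,n$, be independent observations from the model
\begin{equation}\label{model}
Y=m(\gX)+\sigma\eps .
\end{equation}
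The input $\gX$ has a known law $\PX=P_1\times\cdots\times P_d$ on a compact
product set in $\R^d$, the error $\eps$ is standard Gaussian and independent of
$\gX$, and $\sigma>0$. Sensitivity analysis measures the influence of a group
$v$ of inputs through the term $m_v$ of the Hoeffding-Sobol decomposition
$m=m_\emptyset+\sum_v m_v$. Durrande et al.~\cite{DGRC} construct a reproducing
kernel Hilbert space (RKHS) in which this decomposition is explicit. Huet and
Taupin~\cite{HT} estimate a metamodel in this space, penalizing both the
Hilbert norm and the empirical norm of each term. Their main result is an
oracle inequality for the empirical risk (\cite[Theorem~4.1]{HT}, numbered 2.1
in the early arXiv version).

The same double penalty had been studied before. Koltchinskii and
Yuan~\cite{KY} prove oracle inequalities for it when the sums of the components
are uniformly bounded. Raskutti et al.~\cite{RWY} only bound each component, in
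the additive model with independent inputs.

The proof of Huet and Taupin adapts that of Raskutti et al.\ to overlapping
groups. It goes through ten lemmas, and calls on Gaussian concentration, a
Talagrand-type inequality, concentration of self-bounded functions, peeling,
a covering argument and Sudakov's minoration. Kamari et al.~\cite{KHT} follow
the same plan for a family of non-Gaussian errors. Tan and Zhang~\cite{TZ}
treat general function classes, assuming entropy bounds, a compatibility
condition and a rate of convergence for the empirical norms.

\subsection*{Contributions}
We derive the oracle inequality from a bound on the expectation of one random
variable. This bound controls the noise, and it also gives both of the
comparisons between empirical and integrated norms that are needed. The rest
of the proof is a short deterministic argument.

Two points of the statement in~\cite{HT} need care. Constant functions must be
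left out of the infimum, because the intercept has to be estimated. Next, the
statement does not say whether its constants may depend on the spaces, and so
on $d$. We make this dependence explicit, and we prove that the statement is
false without it.

Several devices are borrowed. Subtracting a compensating term inside a
supremum, symmetrizing with this term in place, and evaluating the result on a
linear class as a quadratic form, are ideas of Liang et al.~\cite{LRS}. The
contraction principle~\cite{LT} is used in the form given by Meir and
Zhang~\cite{MZ}, and the trace that appears is the effective dimension of
Zhang~\cite{Zh}. Bounding an empirical norm from below through a Lipschitz
minorant of the square is familiar from Negahban et al.~\cite{NRWY} and
Mendelson~\cite{Me}; our minorant is the function of Huber~\cite{Hu}. Convexity
replaces peeling as in van de Geer~\cite{vdG}, and gives the leading constant
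one as in Koltchinskii et al.~\cite{KLT}. What we need from these works is
proved below.

Section~\ref{meta} recalls the estimator and Section~\ref{results} states the
results. The argument is outlined in Section~\ref{sketch} and given in full in
Section~\ref{proofs}.

\section{Meta-modelling}\label{meta}

\subsection{RKHS construction}
Let $\cP$ be the set of nonempty subsets of $\{1,\ldots,d\}$, and let
$\cP_0=\cP\cup\{\emptyset\}$. Given a kernel $k_a$ for each input, set
\[
k_{0a}(x,x')=k_a(x,x')-\frac{\E k_a(x,V)\,\E k_a(x',V)}{\E k_a(V,V')},
\qquad k_v(\gx,\gx')=\prod_{a\in v}k_{0a}(x_a,x'_a),
\]
where $V,V'$ are independent with law $P_a$. Let $\cH_v$ be the RKHS of $k_v$.
In particular $\cH_\emptyset$ is the space of constants, normed by the absolute
value. An element of $\cH=\bigoplus_{v\in\cP_0}\cH_v$ is written
$f=\sum_{v\in\cP_0}f_v$, and its support is $S_f=\{v\in\cP:f_v\ne0\}$.

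\subsection{The estimator}
We write $E_n$ and $\EX$ for averages under the empirical law of the $\gX_i$
and under $\PX$. The corresponding quadratic norms are $\|\cdot\|_n$ and
$\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle_n$ is the empirical inner
product, so that $\langle\eps,f\rangle_n=n^{-1}\sum_i\eps_if(\gX_i)$. For
positive tuning parameters $\mu_v,\gamma_v$ and for $S\subset\cP$, let
\[
\pen_S(f)=\sum_{v\in S}\big(\mu_v\|f_v\|_{\cH_v}+\gamma_v\|f_v\|_n\big),
\qquad \pen=\pen_{\cP}.
\]
The estimator $\widehat f$ is any minimizer of
\[
\cL(f)=\|Y-f\|_n^2+\pen(f)\quad\text{over}\quad
\cF=\{f\in\cH:\|f_v\|_{\cH_v}\le1\text{ for all }v\in\cP\}.
\]

\section{Theoretical result: the oracle inequality}\label{results}

\subsection{Notations and assumptions}
The setting is that of~\cite{HT}, of which we use only the following.
\begin{itemize}
\item The spaces $\cH_v$, $v\in\cP_0$, are separable, and they are mutually
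orthogonal in $\mathbb{L}^2(\PX)$.
\item For some $R\ge1$, every $u\in\cH_v$ satisfies
$\|u\|_\infty\le R\|u\|_{\cH_v}$. Equivalently, $k_v(\gx,\gx)\le R^2$.
\end{itemize}
Let $\omega_{v,k}$ be the eigenvalues of the integral operator of $k_v$. Fix
$\Delta>0$ and define, for $v\in\cP$,
\[
Q_{n,v}(t)=\Big(\frac5n\sum_k\min(t^2,\omega_{v,k})\Big)^{1/2},\qquad
\nu_{n,v}=\inf\{t>0:Q_{n,v}(t)\le\Delta t^2\}.
\]
The rates are expressed through
\[
\lambda_v=\max\big(\nu_{n,v},\sqrt{d/n}\big),\qquad
\lambda=\min_{v\in\cP}\lambda_v,\qquad
\delta_S^2=\max\Big(\sum_{v\in S}\gamma_v^2,\sum_{v\in S}\mu_v\Big).
\]
Finally, fix a number $T\ge2R$ and consider the moment bound
\begin{equation}\label{moment}
\EX g^4\le T^2\|g\|_2^2\quad
\text{for all $g\in\cF$ with $g_\emptyset=0$ and $\|g\|_2\le1$.}
\end{equation}
We set $K_S=1$ if \eqref{moment} holds, and $K_S=|S|$ otherwise. One can always
choose $T$ so that $K_S=1$: the value $T=2^dR$ works, since it bounds
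$\|g\|_\infty$.

\begin{theo}\label{oracle}
Let $0<\eta<1$ and $C_2>0$. There is a constant $C_1\ge1$, depending only on
$\sigma,\Delta,R,T,C_2,\eta$, with the following property. Assume that in
Model~\eqref{model}, for all $v\in\cP$,
\begin{equation}\label{tuning}
\gamma_v\ge C_1\lambda_v,\qquad \mu_v\ge C_1\lambda_v^2,\qquad
n\lambda_v^2\ge-C_2\log\lambda_v .
\end{equation}
Then, with probability at least $1-\eta^{n\lambda^2}\ge1-\eta$,
\[
\|m-\widehat f\|_n^2\le\|m-f\|_n^2+256\,K_S\,\delta_S^2
\]
for every nonempty $S\subset\cP$ with $\delta_S\le1$ and every $f\in\cF$ with
$S_f\subset S$.
\end{theo}

The choice $S=S_f$ gives the theorem of Huet and Taupin.

\begin{corr}\label{HTcor}
Choose $T$ satisfying \eqref{moment}. Assume \eqref{tuning}, and that
$\delta_{S_f}\le1$ for all $f\in\cF$. Then, with $C_3=\max(1,256/\sigma^2)$ and
with probability at least $1-\eta$,
\begin{equation}\label{HTineq}
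\|m-\widehat f\|_n^2\le C_3\inf_{f\in\cF,\ S_f\ne\emptyset}
\Big\{\|m-f\|_n^2+\sigma^2\sum_{v\in S_f}(\mu_v+\gamma_v^2)\Big\}.
\end{equation}
\end{corr}

The following comments compare these statements with the original one.
\begin{itemize}
\item The hypotheses of the corollary are those of~\cite{HT}. The proof given
there also takes $C_1$ large, and is written for $\sigma=R=1$.

\item The condition $S_f\ne\emptyset$ cannot be dropped. The intercept is not
penalized, so $E_n\widehat f=\overline Y$ and
$\|m-\widehat f\|_n\ge\sigma|\overline\eps|>0$ almost surely, whereas the
unrestricted infimum is zero when $m$ is constant. Theorem~\ref{oracle} covers
constant functions $f$ by taking for $S$ a single group.

\item The constants depend on $d$ only through $T$. The proof in~\cite{HT}
(Lemma~8.4, Step~2) relies on the bound $\EX g^4\le34\|g\|_2^2$. Whenever this
bound is valid we may take $T=6$, and no constant depends on $n$ or $d$. It is
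not valid in general. For inputs uniform on $\{-1,1\}$ and $k_a(x,x')=1+xx'$,
the function $g=2^{-(d-1)/2}x_1\prod_{a\ge2}(1+x_a)$ belongs to $\cF$, and has
$\|g\|_2=1$ and $\EX g^4=2^{d-1}$.

\item With $T=2R$, the constant $C_1$ is free of $n$ and $d$ for all kernels
and all input laws. The remainder is then multiplied by at most $|S_f|$. In
particular \eqref{HTineq} holds for this $C_1$ with
$C_3=\max(1,2^{d+8}/\sigma^2)$.
\end{itemize}

\subsection{Rate of convergence and dependence on the dimension}
For $\gamma_v=C_1\lambda_v$ and $\mu_v=C_1\lambda_v^2$, the remainder in
Theorem~\ref{oracle} is at most
\[
256\,C_1^2K_S\Big(\sum_{v\in S}\nu_{n,v}^2+\frac{d|S|}{n}\Big).
\]
The next result shows that \eqref{HTineq} cannot hold for all kernels and input
laws with $C_1$, $C_2$, $C_3$ and $\eta<1$ all independent of $d$. It plays no
part in the proof of the theorem.

\begin{prop}\label{example}
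Let $\sigma=1$, $\Delta>0$, $C_1\ge14$ and $C_2>0$. There is a sequence of
models as in Section~\ref{meta}, with $R=1$, $m\in\cF$ and $|S_m|\to\infty$,
for which the following holds. The parameters $\gamma_v=C_1\lambda_v$ and
$\mu_v=C_1\lambda_v^2$ satisfy \eqref{tuning} and $\delta_{S_f}\le1$ for all
$f\in\cF$, and yet, with probability tending to one,
\[
\|m-\widehat f\|_n^2\ge|S_m|^{1/5}\sum_{v\in S_m}(\mu_v+\gamma_v^2).
\]
\end{prop}

\section{Sketch of proof of Theorem~\ref{oracle}}\label{sketch}

For $g\in\cH$ put $g_S=g_\emptyset+\sum_{v\in S}g_v$. We write
$\widehat f-f=th$, where $t\ge2K_S$ is as small as possible subject to
$\|h_S\|_2\le\delta_S$. Once the penalty dominates the noise, the definition of
$\widehat f$ gives
\[
\frac{\|m-\widehat f\|_n^2-\|m-f\|_n^2}{t}+t\|h\|_n^2+\frac12\pen(h)
\le8\delta_S^2 .
\]
So it is enough to bound $t$. A large $t$ would make $\|h\|_n$ much smaller
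than $\|h_S\|_2=\delta_S$. To rule this out we bound $h^2$ from below by
$\phi(h)$, where $\phi$ is Huber's function. The mean of $\phi(h)$ is at least
$\delta_S^2/2$. Since $\phi$ is Lipschitz, the fluctuations of its empirical
mean are dominated in expectation by the noise process, which has already been
controlled.

\section{Proofs}\label{proofs}

Set $\lambda_\emptyset=\lambda$. For all $v\in\cP_0$ we have
$n\lambda_v^2\ge d\ge1$, and hence $n\lambda_v\ge1$. Let
\[
\cG=\{g\in\cF:|g_\emptyset|\le1\},\qquad
N(g)=\sum_{v\in\cP_0}\lambda_v\big(\|g_v\|_n+\lambda_v\|g_v\|_{\cH_v}\big).
\]
Suprema over $\cG$ are measurable by separability. Huber's function is
\begin{equation}\label{huber}
\phi(y)=\max_{|z|\le T}(2yz-z^2)=y^2-(|y|-T)_+^2 .
\end{equation}
It is $2T$-Lipschitz and nondecreasing in $|y|$. Since $|y|-T\le y^2/(4T)$,
\begin{equation}\label{huber2}
y^2-\frac{y^4}{16T^2}\le\phi(y)\le y^2 .
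\end{equation}

\subsection{Proof of Theorem~\ref{oracle}}
We use two lemmas, proved in Section~\ref{mainlemmas}. The first describes the
event on which the theorem holds.

\begin{lem}\label{event}
There is $B\ge1$, depending only on $\Delta,R,T,C_2,\eta$, such that with
probability at least $1-\eta^{n\lambda^2}$, for all $g\in\cG$ and $v\in\cP$,
\begin{align}
\langle\eps,g\rangle_n&\le B\big(N(g)+\lambda^2\big),\label{E1}\\
\|g_v\|_n&\le\|g_v\|_2+B\lambda_v,\label{E2}\\
\EX\phi(g)&\le\|g\|_n^2+B\big(N(g)+\lambda^2\big).\label{E3}
\end{align}
\end{lem}

The second does not involve the sample.

\begin{lem}\label{mean}
Let $S\subset\cP$ be nonempty. If $h\in\cH$ satisfies $\|h_S\|_2\le1$ and
$\|h_v\|_{\cH_v}\le1/K_S$ for all $v\in\cP$, then
$\EX\phi(h)\ge\|h_S\|_2^2/2$.
\end{lem}

Take $C_1=B\max(76,4\sigma)$ and work on the event of Lemma~\ref{event}. Fix
$S$ and $f$ as in the theorem, and put
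\[
\delta=\delta_S,\qquad g=\widehat f-f,\qquad
D=\|m-\widehat f\|_n^2-\|m-f\|_n^2 .
\]
We may assume that $D\ge0$. For $0<\theta<1$, convexity of $\cF$ and of the
penalty gives
\[
\cL(\widehat f)\le\cL\big(\theta f+(1-\theta)\widehat f\big)
\le\theta\cL(f)+(1-\theta)\cL(\widehat f)-\theta(1-\theta)\|g\|_n^2 .
\]
Rearranging, dividing by $\theta$ and letting $\theta\to0$, we get
$\cL(\widehat f)+\|g\|_n^2\le\cL(f)$. Moreover
$\pen(f)-\pen(\widehat f)\le\pen_S(g)-\pen_{\cP\setminus S}(g)$, because
$S_f\subset S$. Therefore
\begin{equation}\label{basic}
D+\|g\|_n^2+\pen(g)\le2\sigma\langle\eps,g\rangle_n+2\pen_S(g).
\end{equation}

Let $t=\max(2K_S,\|g_S\|_2/\delta)$ and $h=g/t$. Then
$\|h_v\|_{\cH_v}\le1/K_S$ for $v\in\cP$, and
$|h_\emptyset|\le\|h_S\|_2\le\delta\le1$, so that $h\in\cG$. Since $S$ is
nonempty, \eqref{tuning} gives $\lambda\le\delta/C_1$, and then
\begin{equation}\label{Nh}
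N(h)+\lambda^2\le\frac{\pen(h)}{C_1}+\lambda\delta+2\lambda^2
\le\frac{\pen(h)+3\delta^2}{C_1}.
\end{equation}
By \eqref{E2}, the Cauchy-Schwarz inequality and orthogonality,
\[
\pen_S(h)\le\sum_{v\in S}\big(\mu_v+\gamma_v^2+\gamma_v\|h_v\|_2\big)
\le2\delta^2+\delta\|h_S\|_2\le3\delta^2 .
\]
By \eqref{E1} and \eqref{Nh},
$2\sigma\langle\eps,h\rangle_n\le(\pen(h)+3\delta^2)/2$. Dividing
\eqref{basic} by $t$ thus yields
\begin{equation}\label{key}
\frac Dt+t\|h\|_n^2+\frac12\pen(h)\le8\delta^2 .
\end{equation}

If $t>2K_S$, then $\|h_S\|_2=\delta$. In that case Lemma~\ref{mean},
\eqref{E3}, \eqref{Nh} and \eqref{key} give
\[
\frac{\delta^2}2\le\EX\phi(h)\le\|h\|_n^2+\frac{\pen(h)+3\delta^2}{76}
\le\frac{8\delta^2}{t}+\frac{\delta^2}4,
\]
so $t\le32$. Hence $t\le32K_S$ in all cases, and
$D\le8t\delta^2\le256K_S\delta^2$ by \eqref{key}. \qed

\subsection{Intermediate lemmas}
Lemma~\ref{event} rests on the following two bounds in expectation, proved in
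Section~\ref{interproofs}.

\begin{lem}\label{gauss}
There is $\kappa\ge1$, depending only on $\Delta,R,C_2,\eta$, such that
\[
Z=\sup_{g\in\cG}\big\{\langle\eps,g\rangle_n-\kappa N(g)\big\}
\quad\text{satisfies}\quad \E Z\le\tfrac13\lambda^2\eta^{n\lambda^2}.
\]
\end{lem}

\begin{lem}\label{sym}
Let $M(g)=N(g)+\sum_{v\in\cP_0}\lambda_v\|g_v\|_2$. If $\psi:\R\to\R$ is
$\frac12$-Lipschitz, then
\[
Z_\psi=\sup_{g\in\cG}\big\{(E_n-\EX)\psi(g)-2\kappa M(g)\big\}
\quad\text{satisfies}\quad \E Z_\psi\le2\,\E Z .
\]
\end{lem}

\subsection{Proofs of Lemmas~\ref{event} and~\ref{mean}}\label{mainlemmas}

\subsubsection{Proof of Lemma~\ref{event}}
Let $\psi=\phi/(4T)$. The variables $Z$, $Z_\psi$ and $Z_{-\psi}$ are
nonnegative, since $0\in\cG$. By Markov's inequality, with probability at least
$1-\eta^{n\lambda^2}$ we have $Z\le\lambda^2$ and $Z_{\pm\psi}\le2\lambda^2$.
Put $b=8T\kappa$ and $B=3b^2$. The bound on $Z$ gives \eqref{E1}, and the other
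two give
\begin{equation}\label{two}
|(E_n-\EX)\phi(g)|\le b\big(M(g)+\lambda^2\big)\quad\text{for all }g\in\cG .
\end{equation}
Let $v\in\cP_0$ and let $u\in\cH_v$ have norm one. As $|u|\le R\le T$, we have
$\phi(u)=u^2$, and \eqref{two} implies
\[
\big|\|u\|_n^2-\|u\|_2^2\big|\le b\lambda_v\big(\|u\|_n+\|u\|_2+2\lambda_v\big).
\]
It follows that $\big|\|u\|_n-\|u\|_2\big|\le2b\lambda_v$: this is clear if
$\|u\|_n+\|u\|_2\le2\lambda_v$, and otherwise we divide by this sum. By
homogeneity,
\[
\big|\|g_v\|_n-\|g_v\|_2\big|\le2b\lambda_v\|g_v\|_{\cH_v}.
\]
This proves \eqref{E2}, and shows that $M(g)\le(1+2b)N(g)\le3bN(g)$. Inserting
the last bound in \eqref{two} and using $\phi(g)\le g^2$, we obtain
\eqref{E3}. \qed

\subsubsection{Proof of Lemma~\ref{mean}}
If $K_S=|S|$, then $\|h_S\|_\infty\le1+R\le T$. We may therefore take
$z=h_S(\gx)$ in \eqref{huber}, and orthogonality gives
\[
\EX\phi(h)\ge\EX(2hh_S-h_S^2)=\|h_S\|_2^2 .
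\]
Otherwise \eqref{moment} holds. Let $u=\theta h$, with $\theta\in[0,1]$ chosen
so that $\|u\|_2=\|h_S\|_2\le1$. Then
\[
\EX u^4\le8u_\emptyset^4+8T^2\|u-u_\emptyset\|_2^2\le8T^2\|u\|_2^2,
\]
and \eqref{huber2} gives $\EX\phi(h)\ge\EX\phi(u)\ge\|u\|_2^2/2$. \qed

\subsection{Proofs of the intermediate lemmas}\label{interproofs}

\subsubsection{Proof of Lemma~\ref{gauss}}
We bound each group by a Gaussian quadratic form, estimate the Laplace
transform of this form, and sum over the groups.

\medskip\noindent\underline{Step 1.}
Fix $v\in\cP_0$. Define $U:\cH_v\to\R^n$ by
$Uu=(u(\gX_i))_i/(\sqrt n\lambda_v)$, and let
\[
\Gamma=UU^*=\frac{\big(k_v(\gX_i,\gX_j)\big)_{i,j}}{n\lambda_v^2},\qquad
A=U(I+U^*U)^{-1}U^*=\Gamma(I+\Gamma)^{-1}.
\]
Put $W_v=(\eps^{\top}A\eps/n)^{1/2}$. The Cauchy-Schwarz inequality for the
positive operator $I+U^*U$ gives, for $u\in\cH_v$,
\[
\langle\eps,u\rangle_n=\frac{\lambda_v}{\sqrt n}\langle U^*\eps,u\rangle_{\cH_v}
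\le W_v\big(\|u\|_n^2+\lambda_v^2\|u\|_{\cH_v}^2\big)^{1/2}
\le W_v\big(\|u\|_n+\lambda_v\|u\|_{\cH_v}\big).
\]
The last bracket is at most $R+\lambda_v$ on the unit ball of $\cH_v$. Hence
\begin{equation}\label{Zsum}
Z\le\sum_{v\in\cP_0}(R+\lambda_v)(W_v-\kappa\lambda_v)_+ .
\end{equation}

\medskip\noindent\underline{Step 2.}
The singular value decomposition of the embedding of $\cH_v$ in
$\mathbb{L}^2(\PX)$ provides an orthonormal basis $(e_k)$ of $\cH_v$ with
$\|e_k\|_2^2=\omega_{v,k}$, up to the order of the terms and to zero terms. We
have $k_v(\gx,\gx')=\sum_ke_k(\gx)e_k(\gx')$. Write
$\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ comes from the $r$ indices such that
$\omega_{v,k}>\lambda_v^2$. Then $\Gamma'$ has rank at most $r$, and
$0\preceq A\preceq I$, $A\preceq\Gamma$. Computing the trace in an orthonormal
basis that extends a basis of $\ker\Gamma'$, we find
\[
\tr A\le r+\tr\Gamma'' .
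\]
The diagonal entries of $\Gamma''$ are independent and lie in $[0,R^2]$. Let
$\beta=1/(4R^2)$. On $[0,\frac12]$ we have $(1-x)^{-1/2}\le e^x\le1+2x$.
Integrating first in $\eps$ and then in the design, we get
\begin{align*}
\E e^{\beta nW_v^2}&=\E\det(I-2\beta A)^{-1/2}\le\E e^{2\beta\tr A}\\
&\le\exp\big(2\beta r+4\beta\,\E\tr\Gamma''\big)
\le\exp\Big(\sum_k\min(1,\omega_{v,k}/\lambda_v^2)\Big).
\end{align*}
For $v=\emptyset$ the last sum is at most $1$. For $v\in\cP$ it equals
$nQ_{n,v}^2(\lambda_v)/(5\lambda_v^2)$, and
$Q_{n,v}(\lambda_v)\le\Delta\lambda_v^2$ because $Q_{n,v}(t)/t^2$ is continuous
and nonincreasing. So, with $\alpha=\max(1,\Delta^2/5)$,
\begin{equation}\label{laplace}
\E e^{\beta nW_v^2}\le e^{\alpha n\lambda_v^2}\quad\text{for all }v\in\cP_0 .
\end{equation}

\medskip\noindent\underline{Step 3.}
Choose $\kappa\ge1/\beta$ such that
$\beta\kappa^2\ge\alpha+2+2/C_2+\log(3R/\eta)$. As $n\lambda_v\ge1$, we have
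$\beta n(W_v+\kappa\lambda_v)\ge1$, and therefore
\[
(W_v-\kappa\lambda_v)_+\le e^{\beta n(W_v^2-\kappa^2\lambda_v^2)}.
\]
For the same reason $R+\lambda_v\le Re^{n\lambda_v^2}$. The sum in
\eqref{Zsum} has $2^d\le e^{n\lambda^2}$ terms, so \eqref{laplace} gives
\[
\E Z\le Re^{-(\beta\kappa^2-\alpha-2)n\lambda^2}
\le Re^{-2n\lambda^2/C_2}\Big(\frac{\eta}{3R}\Big)^{n\lambda^2}
\le\frac13\lambda^2\eta^{n\lambda^2}.
\]
The last step uses $n\lambda^2\ge1$ and the third condition in
\eqref{tuning}. \qed

\subsubsection{Proof of Lemma~\ref{sym}}
Let $(\gX_i')$ be an independent copy of the design, and mark with a prime the
quantities computed from it. Define $N^*(g)$ as $N(g)$, with $\|g_v\|_n$
replaced by $(E_ng_v^2+E_n'g_v^2)^{1/2}$. Then $N^*\ge\max(N,N')$, and $N^*$ is
unchanged when some $\gX_i$ is exchanged with $\gX'_i$. By Jensen's inequality,
the mean of $N^*(g)$ over the copy is at most $M(g)$. With the independent
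signs $\xi_i=\operatorname{sign}\eps_i$, it follows that
\begin{align*}
\E Z_\psi&\le\E\sup_{g\in\cG}\big\{(E_n-E'_n)\psi(g)-2\kappa N^*(g)\big\}\\
&=\E\sup_{g\in\cG}\Big\{\frac1n\sum_i\xi_i
\big[\psi(g(\gX_i))-\psi(g(\gX_i'))\big]-2\kappa N^*(g)\Big\}\\
&\le2\,\E\sup_{g\in\cG}\big\{\langle\xi,\psi(g)\rangle_n-\kappa N(g)\big\}.
\end{align*}
Let $L=\sqrt{2/\pi}\ge\frac12$. For a point $\gx$, a bounded function $c$ on
$\cG$ and a single sign $\xi_i$,
\begin{align*}
2\,\E\sup_g\big\{c(g)+\xi_i\psi(g(\gx))\big\}
&=\sup_{g,u}\big\{c(g)+c(u)+\psi(g(\gx))-\psi(u(\gx))\big\}\\
&\le\sup_{g,u}\big\{c(g)+c(u)+L|g(\gx)-u(\gx)|\big\}\\
&=2\,\E\sup_g\big\{c(g)+L\xi_ig(\gx)\big\},
\end{align*}
since the absolute value may be removed by the symmetry between $g$ and $u$. We
apply this to each index $i$ in turn, given the design and the other signs, and
obtain
\[
\E Z_\psi\le2\,\E\sup_{g\in\cG}\big\{\langle L\xi,g\rangle_n-\kappa N(g)\big\}.
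\]
Finally $L\xi=\E[\eps\mid\xi]$, so the right-hand side is at most $2\,\E Z$ by
Jensen's inequality. \qed

\subsection{Proof of Proposition~\ref{example}}
Let $q$ be a large integer, and set
\[
s=2^{q-1},\qquad n=s^2,\qquad d=\lceil C_2\rceil q .
\]
The inputs $X_2,\ldots,X_d$ are uniform on $\{-1,1\}$. The input $X_1$ is
symmetric, with $|X_1|=1$ with probability $s^{-3/2}$ and $|X_1|=s^{-7/8}$
otherwise. Take $k_a(x,x')=1+xx'$ for $a\le q$, and $k_a=1$ for $a>q$. The
inputs $a>q$ serve only to satisfy \eqref{tuning} when $C_2>1$.

For $v\subset\{1,\ldots,q\}$, the space $\cH_v$ is spanned by the unit vector
$\chi_v=\prod_{a\in v}x_a$. The other spaces are null. Thus $R=1$ and
$\nu_{n,v}^2\le5/(n\Delta^2)$, so that $\lambda_v=\lambda=\sqrt d/s$ for large
$q$. Condition~\eqref{tuning} holds because $d\ge C_2\log s$, and
$\delta_{S_f}^2\le2C_1^2d/s\le1$ for all $f\in\cF$ when $q$ is large. Let
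\[
m=\sum_{v:\ 1\in v\subset\{1,\ldots,q\}}\chi_v=s\,x_1\mathbf 1_J,\qquad
J=\{x_2=\cdots=x_q=1\}.
\]
Then $m\in\cF$ and $|S_m|=s$. The following events have probability tending to
one as $q\to\infty$.
\begin{itemize}
\item The set $J$ contains between $s/2$ and $2s$ design points, and at least
$\sqrt s/4$ design points have $|x_1|=1$. These counts are binomial with means
$s$ and $\sqrt s$.
\item No design point in $J$ has $|x_1|=1$. The mean number of such points is
$s^{-1/2}$.
\item $|E_nm|\le1/s$. This variable is centered, with variance at most
$2s^{-5/2}$.
\item $|\langle\eps-\overline\eps,\chi_v\rangle_n|\le2\lambda\|\chi_v\|_n$ for
all $v\subset\{1,\ldots,q\}$. By the Gaussian tail bound, each of these $2^q$
inequalities fails with probability at most $2e^{-2d}$.
\end{itemize}
Assume that they all occur. If $1\notin v$, then
$\langle m,\chi_v\rangle_n=E_nm$ and $\|\chi_v\|_n=1$. If $1\in v$, then
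$0\le\langle m,\chi_v\rangle_n\le2s^{-7/4}$ and $\|\chi_v\|_n\ge s^{-3/4}/2$.
As $\lambda\ge1/s$, in both cases
$|\langle m,\chi_v\rangle_n|\le4\lambda\|\chi_v\|_n$. Adding the contributions
of $E_nm$ and of the noise, we get
\[
2|\langle Y-\overline Y,\chi_v\rangle_n|\le2(4+1+2)\lambda\|\chi_v\|_n
\le\gamma_v\|\chi_v\|_n .
\]
Expanding the square in $\cL$ then gives
$\cL(f)\ge\cL(\overline Y)+\|f-\overline Y\|_n^2$ for all $f\in\cF$. So
$\widehat f$ equals $\overline Y$ on the design, and
\[
\|m-\widehat f\|_n^2\ge\|m\|_n^2-(E_nm)^2\ge\tfrac12s^{-3/4}-s^{-2}.
\]
On the other hand $\sum_{v\in S_m}(\mu_v+\gamma_v^2)=(C_1+C_1^2)d/s$, and
$d=O(\log s)$. The ratio of the two quantities exceeds $s^{1/5}$ for large
$q$. \qed

\end{document}
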